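\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\users}{\mathcal{U}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\poly}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\title{Cooperative Placement of Edge Services with Multiple Implementations: A Sharp Speed Threshold for Small Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge intelligence service can usually be implemented by several models that differ in accuracy, delay and size. Hudson, Khamfroush and Lucani studied how to place such models to maximize Quality-of-Service~(QoS) when edge clouds work in isolation. We let edge clouds forward requests over a metric backhaul, and ask how much faster the system must be for a polynomial-time placement to match the optimal one. We assume that delays do not depend on forwarded load, that requests are dropped after a common maximum delay, and that a model takes at most a fraction $\eta$ of the storage of any edge cloud that can hold it. As $\eta\to0$, the answer is exactly $3$. At speed $3$, a randomized algorithm obtains a fraction $1-O(\sqrt{\eta\log(2/\eta)})$ of the unit-speed optimum, without extra storage or relaxed accuracy thresholds. At every fixed speed in $[1,3)$, the best limiting ratio is $1-1/\eu$ unless $\mathrm{RP}=\mathrm{NP}$. A constant speed suffices because accuracy is a single score. With any fixed number of quality scores greater than one, and arbitrary heterogeneous hardware, the speed needed to come within $\varepsilon$ of the optimal average QoS is $\varepsilon^{-\Theta(1)}$ under the same assumptions.
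\end{abstract}

\section{Introduction}
Mobile edge computing puts servers next to wireless access points, so that data from nearby devices can be processed without a trip to a distant data center. Much of this processing is inference with deep learning models, known as \emph{edge intelligence}~(EI). An edge cloud can store only part of the available catalog, and its operator must decide which part.

A single EI service can have many implementations. One image classifier is accurate and slow, another is fast and less accurate, and users disagree about which is better. Hudson, Khamfroush and Lucani~\cite{pies} captured this in the \emph{Placement of Intelligent Edge Services}~(PIES) problem, where each user states an accuracy threshold and a delay threshold. They set aside cooperation between edge clouds, so PIES splits into one problem per edge cloud.

Cooperation lets a network offer far more models than any one edge cloud can hold. It also makes placement a coverage problem, for which $1-1/\eu$ is the usual limit of approximation~\cite{feige,idn}. That guarantee allows more than a third of the attainable QoS to be lost. We ask whether faster equipment can recover this loss, and how the answer depends on the way implementations differ. Our results concern metric networks with load-independent delays and models that are small relative to storage:
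\begin{itemize}
\item At three times the speed, a polynomial-time algorithm achieves nearly all of the optimal unit-speed QoS (Theorem~\ref{thm:main}). Below speed $3$, the ratio $1-1/\eu$ cannot be improved (Theorem~\ref{thm:hard}). The threshold remains $3$ if late answers keep their accuracy credit instead of being dropped (Theorem~\ref{thm:late}).
\item The algorithm rests on a rounding procedure that does not look at the users. One distribution over placements works for every user with a monotone value for accuracy and a convex penalty for delay (Theorem~\ref{thm:round}). This also gives an online guarantee for unknown demand (Corollary~\ref{cor:online}).
\item If models have a second quality score, such as robustness, then no constant speed suffices on heterogeneous hardware (Theorem~\ref{thm:twohard}). For any fixed number of scores, a speed polynomial in $1/\varepsilon$ brings the average QoS within $\varepsilon$ of optimal (Theorem~\ref{thm:many}).
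\end{itemize}

\section{Related Works}
\textbf{Service Placement.}
He et al.~\cite{he} study placement and scheduling for edge clouds that share resources, and Poularakis et al.~\cite{poularakis} give a randomized algorithm with bounded capacity violations. Baev et al.~\cite{baev} approximate the total access distance for data placement in metric networks. In these works a service or data object has one form.

\textbf{Edge Intelligence.}
The source of our model~\cite{pies} proves that PIES is NP-hard with a submodular objective, and proposes greedy algorithms. The closest cooperative work is that of Si Salem et al.~\cite{idn}, who place model variants along fixed routing paths with throughput limits. Their online policy competes with $1-1/\eu$ times the best static gain.

\textbf{Facility Location.}
Tripling distances is classical for the $k$-supplier problem~\cite{hs}, and Dabas et al.~\cite{dabas} use it with individual radii and opening costs. When clients need only be covered with given probabilities, Harris et al.~\cite{harris} obtain a factor $9$, and a factor $3$ if all radii or all probabilities agree. Bajpai et al.~\cite{bajpai} obtain $9$ under a matroid constraint. These two works enforce their budgets exactly and need no assumption on sizes. In all four, a client prefers the nearer of two facilities. Priority facility location~\cite{mahdian} adds quality levels as hard requirements. We borrow from it the idea of scanning facilities by decreasing quality, and from Jain and Vazirani~\cite{jv} the accounting of a client's surplus over a guaranteed value.

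Our setting differs because users trade quality against distance. The placed models that give a user a certain QoS do not form a ball: they include inaccurate models nearby and accurate models farther away. We know of no earlier near-optimal guarantee at constant speed for such users.

\section{System Model}
\subsection{System Architecture Definition}
\textbf{Edge Clouds.}
Each edge cloud $e\in\edges$ has storage capacity $R_e\ge0$. Forwarding a request from $e$ to $e'$ adds a finite delay $d(e,e')\ge0$. The function $d$ is symmetric, satisfies the triangle inequality, and has $d(e,e)=0$.

\textbf{User Requests.}
User $u\in\users$ is covered by edge cloud $e_u$ and requests service $s_u$. It has an accuracy threshold $\alpha_u\in[0,1]$ and a delay threshold $\delta_u\in[0,\delta_{\max}]$. We choose units so that $\delta_{\max}=1$.

\textbf{Service Models.}
A \emph{copy} $i$ is a model of some service together with an edge cloud $e_i$ on which it fits. It has the accuracy $A_i\in[0,1]$ of its model, a storage cost $r_i\in(0,R_{e_i}]$, and a local delay $D_i\ge0$. Let $I$ be the set of all copies and $I_s$ the set of copies of service $s$. Define
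\[
\eta=\max_{i\in I} r_i/R_{e_i},\qquad T_{ui}=d(e_u,e_i)+D_i .
\]
Both $r_i$ and $D_i$ may depend arbitrarily on the model and the edge cloud. One choice of $D_i$ is the transmission plus computation delay of~\cite{pies}. As in that work, delays are input data that do not change with the placement or the schedule. In particular, we do not model congestion caused by forwarding.

\subsection{Quality-of-Service (QoS) Definition}
Write $z_+=\max(z,0)$. The accuracy and delay satisfaction functions of~\cite{pies} are
\[
\hat a_u(A)=1-(\alpha_u-A)_+,\quad
\hat d_u(t)=\big(1-(t-\delta_u)_+\big)_+ .
\]
At \emph{speed} $\sigma\ge1$ all delays are divided by $\sigma$. For $i\in I_{s_u}$, let
\begin{equation}\label{eq:qos}
Q^\sigma(u,i)=
\begin{cases}
\frac12\big[\hat a_u(A_i)+\hat d_u(T_{ui}/\sigma)\big] & \text{if } T_{ui}/\sigma\le1,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Copies of other services give QoS $0$. The second case enforces $\delta_{\max}$ as the largest possible delay. The formula in~\cite{pies} has no such case, and \S\ref{sec:late} treats that version.

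\section{Problem Definition}
\subsection{Cooperative PIES Formulation}
A placement $X\subseteq I$ is \emph{feasible} if its indicator vector lies in
\[
\poly=\Big\{x\in[0,1]^I:\sum_{i:e_i=e}r_ix_i\le R_e\ \ \forall e\in\edges\Big\}.
\]
Given $X$, it is optimal to schedule each user on its best copy. This gives $Q^\sigma(u,X)=\max_{i\in X}Q^\sigma(u,i)$, or $0$ if $X$ is empty. Let
\[
\OPT=\max_{X\text{ feasible}}\ \sum_{u\in\users}Q^1(u,X).
\]
An algorithm has \emph{ratio $c$ at speed $\sigma$} if it always returns a feasible $X$ and $\E\sum_uQ^\sigma(u,X)\ge c\cdot\OPT$.

The fractional QoS of user $u$ under $x\in\poly$ is
\begin{equation}\label{eq:F}
F_u(x)=\max\Big\{\sum_iy_iQ^1(u,i):0\le y\le x,\ \sum_iy_i\le1\Big\}.
\end{equation}
Maximizing $\sum_uF_u$ over $\poly$ is a linear program~(LP) of value at least $\OPT$.

\subsection{Problem Complexity \& Properties}
Some restriction on sizes is needed at any speed. With zero delays, the problem contains generalized assignment with unit profits, which is APX-hard~\cite{ck}. We now show that small sizes do not help below speed $3$. Our hardness theorems are gap statements, so they also exclude randomized algorithms unless $\mathrm{RP}=\mathrm{NP}$.

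\begin{theorem}\label{thm:hard}
Fix $1\le\sigma<3$ and $\varepsilon,\eta_0>0$. For instances with $\eta\le\eta_0$, it is NP-hard to distinguish $\OPT=|\users|$ from the case where every feasible placement has total QoS at most $(1-1/\eu+\varepsilon)|\users|$ at speed $\sigma$. This holds with unit sizes and one implementation per service.
\end{theorem}

The proof adapts Feige's partition systems~\cite{feige} and the label shifts of Khot et al.~\cite{khot}. A Label Cover instance is a simple biregular bipartite graph on $V\cup W$, with a map $\pi_{vw}:\mathbb Z_L\to\Sigma$ on each edge. Labels $a(v)$ and $b(w)$ satisfy the edge if $\pi_{vw}(a(v))=b(w)$. For every $\zeta>0$ there are constants $L,|\Sigma|$ for which it is NP-hard to tell whether all edges or at most a fraction $\zeta$ of them can be satisfied~\cite{almss,raz}.

\begin{proof}
Fix integers $q\ge2$ and $k\ge1/\eta_0$. Create an edge cloud $(v,j)$ of capacity $k$ for each $v\in V$ and $j\in\mathbb Z_L$. Create $k$ services for each \emph{shift} $t\in\mathbb Z_L$. Each has one model, with size $1$, accuracy $1$ and local delay $0$. For a service with shift $t$, edge cloud $(v,j)$ represents the label $j+t$ of $v$.

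A \emph{test} is a vertex $w\in W$ with a sequence $v_1,\dots,v_q$ of its neighbors, repetitions allowed. For each service, test and function $z:\Sigma\to[q]$, create a user with $\delta_u=1$ at its own edge cloud of capacity $0$. Put it at distance $1$ from $(v_l,j)$ whenever $z(\pi_{v_lw}(j+t))=l$, and at distance $3$ from the other edge clouds of capacity $k$. All remaining distances are $2$. This is a metric. As $\sigma<3$, a user has QoS $1$ if its service is placed at distance $1$, and QoS $0$ otherwise.

Suppose $a,b$ satisfy all edges. Place each service with shift $t$ on $(v,a(v)-t)$ for every $v$. Each edge cloud $(v,j)$ receives $k$ models, and each user is served through $v_l$ with $l=z(b(w))$.

Now suppose at most a fraction $\zeta$ of the edges can be satisfied. A feasible placement gives each service a list of labels at each $v$, and for each $v$ the average length is at most $1$. Choose a service and a test uniformly, and let $n$ be the total length of the $q$ lists. Then $\E n\le q$. Say there is a \emph{conflict} if the lists at two different positions contain labels with the same image in $\Sigma$. Without a conflict, at least a fraction $(1-1/q)^n$ of the functions $z$ give unserved users.

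To bound conflicts, fix the service and draw one label uniformly from each list, using any label for an empty list. A test with a conflict and $n\le C$ then has two positions with equal images with probability at least $1/C^2$. For any fixed labeling, let $p_w(b)$ be the fraction of neighbors of $w$ whose image is $b$. Two given positions of a random test agree with probability
\[
\E_w\sum_bp_w(b)^2\le\E_w\max_bp_w(b)\le\zeta .
\]
So conflicts have probability at most $q/C+q^2C^2\zeta$. By Jensen's inequality, the fraction of unserved users is at least $(1-1/q)^q-q/C-q^2C^2\zeta$. Choose $q$ large, then $C$ large, then $\zeta$ small.
\end{proof}

\section{Efficient Algorithm Design}
We solve the LP, round each service separately, and then repair storage overflows. Except in \S\ref{sec:late}, we first discard copies with $D_i>1$, since they give no QoS at unit speed.

\subsection{Placing One Service}
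Fix a service and a vector $x\in[0,1]^{I_s}$. Number the copies with $x_i>0$ so that $A_1\ge\dots\ge A_n$. Define the \emph{detour} from $i$ to $j$ as
\[
g(i,j)=d(e_i,e_j)+D_j-D_i .
\]
For a user at any edge cloud, the triangle inequality gives
\begin{equation}\label{eq:tri}
T_{uj}-T_{ui}\ \le\ g(i,j)\ \le\ T_{ui}+T_{uj}.
\end{equation}
Algorithm~\ref{alg:ldr} maintains an explicit distribution over placements, which we call \emph{scenarios}. It offers copy $i$ to the scenarios in which the detour to an earlier copy is longest. The parameter $\gamma\in(0,1]$ limits how many copies can share an edge cloud.

\begin{algorithm}[t]
\footnotesize
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Copies $1,\dots,n$ by decreasing accuracy, $x$, $\gamma$}
\Output{A distribution over placements}
Start with the scenario $\emptyset$, of probability $1$\;
\For{$i=1,\dots,n$}{
 For each scenario $X$, set $Z_i(X)\gets\min_{j\in X}g(i,j)$, where $\min\emptyset=\infty$\;
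 Select scenarios in decreasing order of $Z_i$ until their probability is exactly $x_i$, splitting the last one if needed\;
 $\phi_i\gets2\max(D_i,\gamma)$\;
 Add $i$ to each selected scenario with $Z_i>\phi_i$\;
}
\caption{Longest Detour Rounding (LDR)}
\label{alg:ldr}
\end{algorithm}

\begin{theorem}\label{thm:round}
LDR takes $O(n^3)$ arithmetic operations and returns at most $n+1$ scenarios. A random scenario $X$ has the following properties.
\begin{enumerate}
\item[(i)] $\Pr[i\in X]\le x_i$ for every $i$.
\item[(ii)] If all $D_i\le2$, then $X$ has at most $2+\log_3(1/\gamma)$ copies on each edge cloud.
\item[(iii)] Take a user $u$ at any edge cloud, a nondecreasing function $f$, a convex nondecreasing $h:[0,\infty)\to[0,\infty]$ with $h(0)=0$, and a number $b\ge0$. Put $t_i=\max(T_{ui},\gamma)$ and
\[
V(X)=\max\Big(b,\ \max_{i\in X}\big[f(A_i)-h(T_{ui}/3)\big]\Big).
\]
Whenever $0\le y\le x$ and $\sum_iy_i\le1$,
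\begin{equation}\label{eq:round}
\E V(X)\ge b+\sum_iy_i\big(f(A_i)-h(t_i)-b\big)_+ .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Each iteration creates at most one scenario, which gives the size and time bounds. Property (i) is immediate.

For (ii), let $j<i$ be members of $X$ on the same edge cloud. Then $D_j-D_i=g(i,j)>\phi_i$, so $D_j>3D_i$ and $D_j>2\gamma$. If there are $k\ge2$ such members, the largest local delay exceeds $3^{k-2}\cdot2\gamma$. It is also at most $2$, and (ii) follows.

For (iii), let $\theta_i$ be the smallest value of $Z_i$ among the scenarios selected in iteration $i$, and let $\rho_i=\max(\theta_i,\phi_i)$. This number is not random, and it may be infinite. In every scenario,
\begin{equation}\label{eq:sep}
i\notin X\ \Rightarrow\ Z_i\le\rho_i,\qquad
i\in X\ \Rightarrow\ Z_i\ge\rho_i ,
\end{equation}
where $Z_i$ is the value computed in iteration $i$.

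\emph{Step 1: a guaranteed value.}
Suppose $\rho_i<\infty$. Then every scenario contains a copy $j\le i$ with $T_{uj}\le t_i+\rho_i$. Indeed, either $j=i$ works, or \eqref{eq:sep} and \eqref{eq:tri} supply an earlier copy. Since $A_j\ge A_i$, every scenario has $V(X)\ge v$, where
\[
v=\max\Big(b,\ \max_{i:\rho_i<\infty}\Big[f(A_i)-h\Big(\frac{t_i+\rho_i}{3}\Big)\Big]\Big).
\]
Define the \emph{surplus} of copy $i$ as $\beta_i=(f(A_i)-h(t_i)-v)_+$. If $\beta_i>0$ and $\rho_i<\infty$, then $h(t_i)$ is finite and the definition of $v$ gives
\begin{equation}\label{eq:surplus}
0<\beta_i\le h\Big(\frac{t_i+\rho_i}{3}\Big)-h(t_i).
\end{equation}
As $h$ is nondecreasing, $\beta_i>0$ therefore implies $\rho_i>2t_i\ge\phi_i$. This is also true when $\rho_i=\infty$. Hence $\theta_i>\phi_i$, and $\Pr[i\in X]=x_i$ for every copy with positive surplus.

\emph{Step 2: surpluses add up.}
The user takes only one copy. We claim that nevertheless, in every scenario,
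\begin{equation}\label{eq:add}
V(X)\ge v+\sum_{i\in X}\beta_i .
\end{equation}
Let $i_1<\dots<i_k$ be the members of $X$ with positive surplus. Step 1 covers $k=0$. For consecutive members $j<i$ of this list, \eqref{eq:sep} and \eqref{eq:tri} give
\[
\rho_i\le Z_i\le g(i,j)\le t_i+t_j .
\]
By \eqref{eq:surplus} and convexity,
\[
\beta_i\le h\Big(\frac{2t_i+t_j}{3}\Big)-h(t_i)\le\frac{h(t_j)-h(t_i)}{3}.
\]
These bounds telescope to $\beta_{i_2}+\dots+\beta_{i_k}\le h(t_{i_1})/3$. Convexity and $h(0)=0$ also give $h(t/3)\le h(t)/3$. Using copy $i_1$,
\[
V(X)\ge f(A_{i_1})-\tfrac13h(t_{i_1})=v+\beta_{i_1}+\tfrac23h(t_{i_1}),
\]
which proves \eqref{eq:add}. The delay penalty saved on the most accurate copy pays for the surpluses of all the others.

\emph{Step 3: averaging.}
Steps 1 and 2 give $\E V(X)\ge v+\sum_ix_i\beta_i$. Since $v\ge b$, the right side of \eqref{eq:round} is at most
\[
b+\sum_iy_i(v-b+\beta_i)\le v+\sum_ix_i\beta_i.\qedhere
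\]
\end{proof}

\subsection{Enforcing Storage Capacities}
LDR respects storage in expectation. We repair overflows by contention resolution, a standard technique~\cite{cvz}.

\begin{lemma}\label{lem:repair}
Let $x\in\poly$, and partition $I$ into groups. Each group $s$ independently proposes a random subset $X_s$ of its copies, with $\Pr[i\in X_s]\le x_i$ and with at most $\kappa$ copies on any edge cloud. In polynomial time we can keep a feasible subset of the proposals so that, conditional on $X_s$, each member of $X_s$ is kept with probability at least $1-3\sqrt{\kappa\eta}$.
\end{lemma}

\begin{proof}
Let $\mu=\kappa\eta$. If $\mu\ge1$, keep nothing. Otherwise give each group an independent uniform arrival time in $[0,1]$. Edge cloud $e$ keeps the copies of group $s$ if all earlier groups together proposed at most $(1-\mu)R_e$ storage there. The result is feasible, because one group proposes at most $\mu R_e$.

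Given $X_s$ and its arrival time $t$, the earlier load divided by $R_e$ is a sum of independent variables in $[0,\mu]$. Its mean is at most $t$ and its variance is at most $\mu$. For $t<1-\mu$, Chebyshev's inequality bounds the probability of rejection by $\mu/(1-\mu-t)^2$. Averaging over $t$ gives at most
\[
\mu+\int_0^\infty\min(1,\mu/w^2)\,dw=\mu+2\sqrt\mu\le3\sqrt\mu.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\kappa=2+\log_3(1/\eta)$. Given $x\in\poly$, and without knowing the users, we can sample in polynomial time a feasible placement $X$ such that every possible user $u$ has
\[
\E\,Q^3(u,X)\ge(1-4\sqrt{\kappa\eta})\,F_u(x).
\]
Consequently, ratio $1-4\sqrt{\kappa\eta}$ is achievable in polynomial time at speed $3$.
\end{theorem}

\begin{proof}
Run LDR with $\gamma=\eta$ for each service, and sample the services independently. For user $u$, put
\[
f=\frac{1+\hat a_u}2,\qquad
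h(t)=\begin{cases}\frac12(t-\delta_u)_+&t\le1,\\ \infty&t>1.\end{cases}
\]
Then $h$ is convex and $Q^\sigma(u,i)=(f(A_i)-h(T_{ui}/\sigma))_+$ for $i\in I_{s_u}$. If $t_i\ne T_{ui}$, then $t_i=\gamma$, and $f\ge\frac12$ gives
\[
f(A_i)-h(t_i)\ge f(A_i)-\gamma/2\ge(1-\gamma)Q^1(u,i).
\]
Apply \eqref{eq:round} with $b=0$ and the optimal $y$ from \eqref{eq:F}. The proposal $X_{s_u}$ gives $u$ an expected QoS of at least $(1-\eta)F_u(x)$ at speed $3$.

Now apply Lemma~\ref{lem:repair} with services as groups. The user's best proposed copy is determined by $X_{s_u}$, so it survives with conditional probability at least $1-3\sqrt{\kappa\eta}$. Since $\eta\le\sqrt{\kappa\eta}$, the first claim follows. For the second, let $x$ maximize $\sum_uF_u$.
\end{proof}

The bound of Theorem~\ref{thm:hard} is matched by standard independent rounding. Let $m(\theta)$ be the $x$-mass of copies with $Q^1(u,i)>\theta$, so that $F_u(x)=\int_0^1\min(1,m(\theta))\,d\theta$. If each copy is proposed independently with probability $x_i$, one of these copies is proposed with probability at least $(1-1/\eu)\min(1,m(\theta))$. Apply Lemma~\ref{lem:repair} to singleton groups. Conditioning on the absence of the user's better copies preserves its hypotheses, so the ratio at unit speed is at least $(1-1/\eu)(1-3\sqrt\eta)$. Thus, unless $\mathrm{RP}=\mathrm{NP}$, the best ratio as $\eta\to0$ is
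\[
1-1/\eu\quad\text{for }1\le\sigma<3,\qquad 1\quad\text{for }\sigma\ge3 .
\]

\subsection{Unknown Demand}
We use the following guarantee for projected gradient ascent~\cite{zinkevich}. Let $G_1,\dots,G_K$ be concave functions on $\poly$ with supergradients in $[0,U]^I$. The method chooses $x^k\in\poly$ before seeing $G_k$. Even if $G_k$ depends on $x^k$, it achieves
\begin{equation}\label{eq:ogd}
\sum_kG_k(x^k)\ge\max_{x\in\poly}\sum_kG_k(x)-|I|\,U\sqrt K .
\end{equation}

\begin{corollary}\label{cor:online}
Consider any fixed sequence of $K$ batches, each of at most $U$ users. Suppose the placement may be changed at no cost before each batch is revealed. Let $\OPT_K$ be the total unit-speed QoS of the best fixed feasible placement. A polynomial-time online algorithm earns expected total QoS at least $(1-4\sqrt{\kappa\eta})\OPT_K-|I|U\sqrt K$ at speed $3$.
\end{corollary}

\begin{proof}
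By LP duality,
\[
F_u(x)=\min_{v\ge0}\Big[v+\sum_ix_i\big(Q^1(u,i)-v\big)_+\Big].
\]
So $F_u$ is concave, with supergradients in $[0,1]^I$. Let $G_k$ be the sum of $F_u$ over batch $k$. Apply \eqref{eq:ogd}, and round each $x^k$ by Theorem~\ref{thm:main}, which does not need the batch.
\end{proof}

\subsection{Late Answers}\label{sec:late}
In~\cite{pies}, an arbitrarily late answer still earns $\hat a_u/2$. The delay penalty is then no longer convex. We restore convexity by fixing one copy of each service as a fallback.

\begin{theorem}\label{thm:late}
Suppose the first formula in \eqref{eq:qos} is used for all delays. Then ratio $1-4\sqrt{(\kappa+1)\eta}$ is achievable in polynomial time at speed $3$. For fixed $1\le\sigma<3$ and $\varepsilon,\eta_0>0$, ratio $1-\min(1,3/\sigma-1)/\eu+\varepsilon$ at speed $\sigma$ is NP-hard on instances with $\eta\le\eta_0$.
\end{theorem}

\begin{proof}
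Keep $f$ as before, and let $h(t)=(t-\delta_u)_+/2$ for all $t$. Then $Q^\sigma(u,i)$ is the larger of $\hat a_u(A_i)/2$ and $f(A_i)-h(T_{ui}/\sigma)$.

For each service $s$, give every possible fallback $a\in I_s$ a variable $z_a\ge0$, with $\sum_{a\in I_s}z_a\le1$. For $i\in I_s\setminus\{a\}$ with $D_i\le2$, introduce variables $0\le y^a_{ui}\le x^a_i\le z_a$ with $\sum_iy^a_{ui}\le z_a$. Require the vector with entries $z_i+\sum_ax^a_i$ to lie in $\poly$. With $b_{ua}=Q^1(u,a)$, maximize the sum over users of
\[
\sum_{a\in I_{s_u}}\Big[z_ab_{ua}+\sum_iy^a_{ui}\big(f(A_i)-h(T_{ui})-b_{ua}\big)_+\Big].
\]
This LP has value at least $\OPT$. To see this, choose as fallback the most accurate copy of each service present in an optimal placement. A user served with zero delay satisfaction gets at most $b_{ua}$. Every other served user has a copy with $D_i\le2$ and gets $f(A_i)-h(T_{ui})$.

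To round a service, choose $a$ with probability $z_a$, and propose it together with the output of LDR on $x^a/z_a$. With the remaining probability, propose nothing. At most $\kappa+1$ copies share an edge cloud. The proof of Theorem~\ref{thm:main} now applies with $b=b_{ua}$ and $y=y^a_u/z_a$.

For hardness, set $A_i=0$ and $\alpha_u=1$ in the proof of Theorem~\ref{thm:hard}. A copy at distance $1$ gives QoS $\frac12$, and one at distance $3$ gives $\frac12(1-\min(1,3/\sigma-1))$.
\end{proof}

\section{Several Quality Scores}
LDR relies on all users agreeing about which of two models is more accurate. Suppose now that each model has $p$ scores in $[0,1]$, and each user has a threshold for each. Every score has a satisfaction term of the form $\hat a_u$. QoS is the average of these $p$ terms and $\hat d_u$, and late requests are dropped as in \eqref{eq:qos}. For fixed $p\ge2$ and sufficiently small models, we show that an average loss of $\varepsilon$ requires, and is achieved at, speed $\varepsilon^{-\Theta(1)}$.

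\subsection{No Constant Speed Suffices}
\begin{theorem}\label{thm:twohard}
For each $p\ge2$ there is $c_p>0$ such that the following holds for all fixed $\sigma\ge1$ and $\eta_0>0$. For instances with $\eta\le\eta_0$ and arbitrary local delays, it is NP-hard to distinguish $\OPT=|\users|$ from the case where every feasible placement has total QoS at most $(1-c_p/\sigma^2)|\users|$ at speed $\sigma$.
\end{theorem}

\begin{proof}
We use two scores and set all other thresholds to $0$. Consider formulas with $N$ clauses of size at most $3$, where each literal occurs at most twice. For some $c>0$, it is NP-hard to tell whether such a formula is satisfiable or every assignment violates at least $cN$ clauses. This follows from bounded-occurrence gap 3SAT~\cite{feige} by giving each occurrence its own variable and joining the copies in a cycle of implications.

\emph{Stretching the formula.}
Let $L=\lceil\sigma\rceil+2$. For each occurrence of a literal $\ell$, add new variables $z_1,\dots,z_L$ and the implications $z_1\Rightarrow\dots\Rightarrow z_L\Rightarrow\ell$. Replace the occurrence by $z_1$. The new formula has $O(N\sigma)$ variables and clauses, and each variable lies in at most four clauses. It is again either satisfiable or has at least $cN$ violated clauses under every assignment.

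Partition its literals into ordered \emph{blocks} of size at most $3$. Each rewritten clause is a block, and so is each pair $(\neg z_j,z_{j+1})$. For each original literal $\ell$ there is a block $(\neg z_L,\ell,\neg z'_L)$, shortened if $\ell$ has fewer than two occurrences. Every clause is a run of consecutive literals in one block.

Join two variables if they have literals in a common block. Let $d$ be the graph distance, capped at $2\sigma$. A ball of radius $\sigma$ meets $O(1)$ chains, since crossing a chain takes more than $\sigma$ steps. It therefore contains $O(\sigma)$ variables. We can thus color the blocks greedily with $\chi=O(\sigma)$ colors, so that distinct blocks with variables within distance $\sigma$ have different colors. Give position $j$ of a block of color $l\in\{0,\dots,\chi-1\}$ the number $3l+j$.

\emph{The instance.}
Fix an integer $k\ge1/\eta_0$, and put $B=3\chi$. Each variable is an edge cloud of capacity $k$. There are $k$ identical services, each with unit-size models $1,\dots,B$. Model $m$ has scores $(m/B,\,1-m/B)$. On a variable's edge cloud, the two models numbered like its literals have local delay $0$. The others have local delay $2\sigma$, so we can ignore them.

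Each service has one user per variable, located there, with all thresholds $0$. It also has one user per clause, located at one of the clause's variables, with $\delta_u=1$. If the clause consists of the numbers $m_1,\dots,m_2$, this user's score thresholds are $(m_1/B,\,1-m_2/B)$.

If the formula is satisfiable, each service stores the true literal of every variable. All users then have QoS $1$ at unit speed.

Otherwise, fix a feasible placement. Call a user \emph{failed} if its service stores none of the literals of its variable or clause. A failed variable user is dropped or has delay at least $1/\sigma$. By the coloring, every copy that reaches a failed clause user in time misses a score threshold by at least $1/B$. So each failed user loses $\Omega(1/(p\sigma))$.

Averaged over services, let $n_0$ and $n_2$ count the variables with no literal and with both literals stored. Capacity gives $n_2\le n_0$. For each service, take an assignment that makes every uniquely stored literal true. A violated clause either has a failed user or contains a variable with both literals stored. So the average number of failed users per service is at least $\max(n_0,\,cN-4n_0)\ge cN/5$. Each service has $O(N\sigma)$ users, which proves the theorem.
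\end{proof}

\subsection{Polynomial Speed Suffices}
We combine region growing~\cite{lr} with the round-or-cut approach used in~\cite{bajpai}. The upper bound on $\OPT$ is rebuilt around each fractional solution that we try to round.

\begin{theorem}\label{thm:many}
Fix $p$ and $\varepsilon$ with $1/\varepsilon\ge2$ an integer, and let $J=(1+1/\varepsilon)^p$. If $\eta\le\varepsilon^2/J$, a randomized polynomial-time algorithm returns a feasible placement with expected total QoS at least $\OPT-7\varepsilon|\users|$ at speed $O(J\varepsilon^{-2}\log(1/\varepsilon))$.
\end{theorem}

\begin{proof}
The \emph{type} of a copy is its score vector rounded up to multiples of $\varepsilon$. There are at most $J$ types. Let $w_u(\tau)\in[0,1]$ be the QoS that scores $\tau$ would give user $u$ at zero delay. At unit speed, a copy of $s_u$ of type $\tau$ gives at most $w_u(\tau)$, and it gives $0$ beyond distance $1$. At speed $\sigma$, it gives at least $w_u(\tau)-\varepsilon$ if $T_{ui}\le\varepsilon\sigma$. Set
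\[
\Lambda=\ln(1/\varepsilon),\quad H=2J\Lambda/\varepsilon+2,\quad\sigma=5H/\varepsilon .
\]

\emph{Clusters.}
Fix $x\in\poly$ and treat each service separately. While one of its users $v$ is unclustered, let $m_\tau(r)$ be the $x$-mass of all its type-$\tau$ copies within distance $r$ of $v$. The sum $\sum_\tau\min(\Lambda,m_\tau(r))$ is nondecreasing and lies in $[0,J\Lambda]$. So for some even $r\in[0,H-2]$, it grows by at most $\varepsilon$ between $r$ and $r+2$.

Form a cluster $c$ from the set $\users_c$ of unclustered users within distance $r+1$ of $v$ and the set $C_c$ of unclustered copies within distance $r$. Call $\tau$ \emph{abundant} for $c$ if $m_\tau(r+2)\ge\Lambda$. Let $S_c$ be the set of copies of nonabundant types whose distance from $v$ lies in $(r,r+2]$. Then $x(S_c)\le\varepsilon$. When no users remain, group the leftover copies by edge cloud into clusters without users.

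\emph{An upper bound.}
For a set $\Theta$ of types, let $W_c(\Theta)$ be the sum over $u\in\users_c$ of the largest $w_u(\tau)$ such that $\tau$ is abundant or lies in $\Theta$. An empty maximum is $0$. Let $C_{c\tau}$ be the set of type-$\tau$ copies in $C_c$. For $x'\in\poly$, let $\Gamma_c(x')$ be the maximum of $\E W_c(\Theta)$ over random sets with $\Pr[\tau\in\Theta]\le x'(C_{c\tau})$ for all $\tau$. This is an LP with at most $2^J$ variables. Summing over the clusters of all services, define
\[
G^x(x')=\sum_c\big[\Gamma_c(x')+|\users_c|\,x'(S_c)\big].
\]
This function is concave. The dual variables of the marginal constraints in $\Gamma_c$ can be capped at $|\users_c|$, so $G^x$ has computable supergradients in $[0,|\users|]^I$.

Let $x^*$ be the indicator of an optimal placement. Suppose it gives $u\in\users_c$ positive QoS through copy $i$, which is then within distance $1$ of $u$. Copy $i$ is not in an earlier cluster, since that cluster would have taken $u$. So $i$ lies in $C_c$, has an abundant type, or lies in $S_c$. Taking $\Theta$ to be the set of types that $x^*$ places in $C_c$ shows that $G^x(x^*)\ge\OPT$.

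\emph{Rounding $x$.}
Each cluster independently draws $\Theta$ from a distribution attaining $\Gamma_c(x)$. As $W_c$ is monotone, we may enlarge $\Theta$ so that $\Pr[\tau\in\Theta]=\min(1,x(C_{c\tau}))$. For each $\tau\in\Theta$, the cluster proposes one copy from $C_{c\tau}$, chosen in proportion to $x$. Copy $i$ is proposed with probability at most $x_i$. A service's copies on one edge cloud share a cluster, so at most $J$ of them are proposed.

Let $\tau$ be the best abundant type for $u\in\users_c$, if there is one. The clusters with copies within distance $r+2$ of $v$ have total type-$\tau$ mass at least $\Lambda$. One of them proposes type $\tau$, except with probability at most $\eu^{-\Lambda}=\varepsilon$. That copy, like every copy in $C_c$, has $T_{ui}\le4H+1\le\varepsilon\sigma$. The expected total QoS of the proposals is therefore at least
\[
\sum_c\Gamma_c(x)-2\varepsilon|\users|\ \ge\ G^x(x)-3\varepsilon|\users| .
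\]
Lemma~\ref{lem:repair}, with services as groups, loses at most another $3\sqrt{J\eta}\,|\users|\le3\varepsilon|\users|$.

\emph{Choosing $x$.}
Run gradient ascent for $K=(|I|/\varepsilon)^2$ steps with $G_k=G^{x^k}$. Since $G_k(x^*)\ge\OPT$ for every $k$, \eqref{eq:ogd} gives an iterate with $G_k(x^k)\ge\OPT-\varepsilon|\users|$. Round the iterate that maximizes $G_k(x^k)$.
\end{proof}

\section{Conclusions}
For small models and load-independent delays, cooperative PIES has a sharp threshold. Tripling the speed makes near-optimal QoS attainable in polynomial time, and no smaller factor does unless $\mathrm{RP}=\mathrm{NP}$. The lower bound needs only one implementation per service, so the trade-off between accuracy and delay does not raise the threshold. A second quality score raises the required speed from a constant to a power of $1/\varepsilon$.

These guarantees are asymptotic in $\eta$, and we have not evaluated the algorithms experimentally. We leave open the best ratio when an edge cloud holds only a few models, the exact exponent for several scores, and the effect of delays that grow with forwarded load.

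\begin{thebibliography}{99}
\bibitem{pies} N. Hudson, H. Khamfroush, and D. E. Lucani, ``QoS-aware placement of deep learning services on the edge with multiple service implementations,'' arXiv:2104.15094, 2021.
\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{idn} T. Si Salem, G. Castellano, G. Neglia, F. Pianese, and A. Araldo, ``Towards inference delivery networks: Distributing machine learning with optimality guarantees,'' arXiv:2105.02510, 2021.
\bibitem{he} T. He, H. Khamfroush, S. Wang, T. La Porta, and S. Stein, ``It's hard to share: Joint service placement and request scheduling in edge clouds with sharable and non-sharable resources,'' in \emph{ICDCS}, 2018.
\bibitem{poularakis} K. Poularakis, J. Llorca, A. M. Tulino, I. Taylor, and L. Tassiulas, ``Joint service placement and request routing in multi-cell mobile edge computing networks,'' in \emph{INFOCOM}, 2019.
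\bibitem{baev} I. Baev, R. Rajaraman, and C. Swamy, ``Approximation algorithms for data placement problems,'' \emph{SIAM J. Comput.}, vol. 38, 2008.
\bibitem{hs} D. S. Hochbaum and D. B. Shmoys, ``A unified approach to approximation algorithms for bottleneck problems,'' \emph{J. ACM}, vol. 33, 1986.
\bibitem{dabas} R. Dabas, S. Khuller, and M. Maiti, ``Individually fair facility location,'' arXiv:2611.16138, 2026.
\bibitem{harris} D. G. Harris, S. Li, T. Pensyl, A. Srinivasan, and K. Trinh, ``Approximation algorithms for stochastic clustering,'' arXiv:1809.02271, 2018.
\bibitem{bajpai} T. Bajpai, D. Chakrabarty, C. Chekuri, and M. Negahbani, ``Revisiting priority $k$-center: Fairness and outliers,'' arXiv:2103.03337, 2021.
\bibitem{mahdian} M. Mahdian, \emph{Facility Location and the Analysis of Algorithms through Factor-Revealing Programs}. PhD thesis, MIT, 2004.
\bibitem{jv} K. Jain and V. V. Vazirani, ``Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation,'' \emph{J. ACM}, vol. 48, 2001.
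\bibitem{ck} C. Chekuri and S. Khanna, ``A polynomial time approximation scheme for the multiple knapsack problem,'' \emph{SIAM J. Comput.}, vol. 35, 2005.
\bibitem{khot} S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, ``Inapproximability results for combinatorial auctions with submodular utility functions,'' \emph{Algorithmica}, vol. 52, 2008.
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol. 27, 1998.
\bibitem{cvz} C. Chekuri, J. Vondr\'ak, and R. Zenklusen, ``Submodular function maximization via the multilinear relaxation and contention resolution schemes,'' \emph{SIAM J. Comput.}, vol. 43, 2014.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
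\bibitem{lr} T. Leighton and S. Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol. 46, 1999.
\end{thebibliography}

\end{document}
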